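# Predicting the Convergence of Complex Kurtosis ICA With Symmetric Orthogonalization Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the ideal independent component analysis (ICA) model, one comparison of numbers predicts the outcome of the one-unit kurtosis algorithm. This article shows that, unless P = PSPACE, no efficient test does the same for the parallel fixed point algorithm with symmetric orthogonalization. We consider complex sources, exact statistics, exact arithmetic and worst-case initial points. We first prove that the algorithm can reproduce gradient ascent on any polynomial of bounded degree, to any accuracy, with polynomially many sources. We then prove that it is PSPACE-hard to distinguish two outcomes: all $p$ sources are perfectly separated in the limit, or no output ever draws more than a fraction $p^{-1/3}$ of its power from one source. This holds even if all kurtoses lie in an arbitrarily small fixed interval around 1 and every gradient along the trajectory has full rank. Finally, we give an example with four identically distributed sources in which separation takes a number of iterations exponential in the bit length of the initial point.

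**Index Terms—** Blind source separation, computational complexity, convergence, fixed point algorithms, independent component analysis (ICA), symmetric orthogonalization.

## I. INTRODUCTION

Fixed point algorithms that maximize kurtosis are among the most widely used tools of independent component analysis (ICA). They come in two forms.

- *One-unit algorithms* update a single separator and normalize it. In the ideal model the iteration can be solved in closed form [2], [3]. The initial point shows directly whether a source will be extracted, which one, and how soon.
- *Parallel algorithms* update all separators and then map the result to the nearest unitary matrix. This step, called symmetric orthogonalization, couples all the outputs.

Much work has aimed to bring the parallel theory to the level of the one-unit theory. Oja and Yuan [5] proved local convergence for the kurtosis objective, and Wei [6] treated general nonlinearities. Erdogan [1] carried the monotonicity theorem of [4] over to the parallel algorithm. He also characterized its stationary points and found a family of them made of Householder reflections. For real matrices and equal kurtoses, Zhai *et al.* [7] conjectured that all local maxima are separating. This was proved by Boumal [8] and independently by Jin [9]. None of these results tells, for an arbitrary initial point, whether the algorithm will succeed. In [1], the difficulty of the analysis is attributed to the orthogonalization step.

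In this article, we show that the difficulty is intrinsic. For complex sources with nearly equal kurtoses, the parallel algorithm can simulate gradient ascent on any polynomial of bounded degree (Theorem 1). Deciding whether it separates the sources from a given initial point is PSPACE-hard, even under the promise that it either succeeds perfectly or fails at every output (Theorem 2). Therefore, no polynomial time criterion for success exists unless P = PSPACE. Unless NP = PSPACE, success and failure do not even have short, efficiently checkable certificates in general.

These are worst-case statements in exact arithmetic. Our initial points have a special symmetry, and we claim nothing about random initialization or about the real-valued algorithm.

Hardness of prediction is known for discrete local search [11], the simplex method [12] and $k$-means [13]. The complexity of gradient descent on circuit-defined objectives is studied in [14], and [10] constructs objectives on which it is exponentially slow. In those problems, a rich objective or data set is available to encode a computation. Here the objective is a weighted sum of fourth powers with nearly equal weights, and its global maxima are known in advance.

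The proof borrows three ideas. Realizing a prescribed Taylor polynomial on a slow manifold is a method used by Poláčik for parabolic equations [15]. Frequency sets with prescribed resonances are used for the cubic Schrödinger equation in [16]. Encoding a computation as an ascent on a hypercube is standard in local search [11].

Section II gives the setup. Section III introduces an invariant family of separators. Section IV proves the simulation theorem, and Section V proves the hardness theorem. Section VI treats four identically distributed sources, and Section VII is the conclusion.

## II. ICA SETUP

We use the model of [1].

- There are $p$ independent complex sources with zero mean, unit variance and kurtoses $\kappa_1,\dots,\kappa_p>0$. We write $\mathbf K=\mathrm{diag}(\kappa_1,\dots,\kappa_p)$.

- The whitened mixing matrix $\mathbf C$ and the separator $\mathbf\Theta$ are unitary, and the overall map is $\mathbf\Psi=\mathbf\Theta^T\mathbf C$. The sum of the output kurtoses [17] is
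$$\mathcal J(\mathbf\Psi)=\sum_{i,j}\kappa_j|\Psi_{ij}|^4 .$$

- The gradient of $\mathcal J$ is a positive multiple of $\mathbf G(\mathbf\Psi)=(\mathbf\Psi\odot\mathbf\Psi\odot\bar{\mathbf\Psi})\mathbf K$, where $\odot$ is the entrywise product. The fixed point algorithm with symmetric orthogonalization is
$$\mathbf\Psi^{(t+1)}=\mathcal M\big(\mathbf G(\mathbf\Psi^{(t)})\big),\qquad \mathcal M(\mathbf F)=(\mathbf F\mathbf F^H)^{-1/2}\mathbf F. \tag{1}$$
A superscript $+$ denotes the value after one iteration. We verify directly that $\mathbf G$ is nonsingular along all our trajectories.

- For nonsingular $\mathbf F$, the matrix $\mathcal M(\mathbf F)$ is the unique unitary maximizer of $\Re\,\mathrm{Tr}(\mathbf F^H\mathbf\Psi)$. Since $\mathcal J$ is convex, it does not decrease under (1) [1, Lemma 3 and Theorem 4].

- An *instance* consists of rational kurtoses and a unitary $\mathbf\Psi^{(0)}$ with entries in $\mathbb Q(i,\sqrt3)$. Equivalently, it specifies $\mathbf C$, and the algorithm starts at $\mathbf\Theta=\mathbf I$. The algorithm *separates* if the matrix of moduli $|\Psi^{(t)}_{ij}|$ tends to a permutation matrix.

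- The one-unit algorithm updates a single row $\boldsymbol\psi$ and normalizes it. This cubes the numbers $\kappa_j|\psi_j|^2$, up to a common factor. Hence it extracts a source exactly when their maximum is attained once.

We will need two facts about $2\times2$ matrices.

*Lemma 1:* Let $\mathbf F\in\mathbb C^{2\times2}$ have singular values $s_1,s_2>0$, and let $\omega=\det\mathbf F/|\det\mathbf F|$.

(a) The first row of $\mathcal M(\mathbf F)$ is $(F_{11}+\omega\bar F_{22},\ F_{12}-\omega\bar F_{21})/(s_1+s_2)$.

(b) If $|F_{11}|\ge1/4$, $\|\mathbf F\|\le4$ and $|F_{12}|,|F_{21}|\le\epsilon$, then $\mathcal M(\mathbf F)_{11}$ is within $C\epsilon$ of $F_{11}/|F_{11}|$, where $C$ is an absolute constant.

*Proof:* The singular value decomposition gives $\mathbf F+|\det\mathbf F|\,\mathbf F^{-H}=(s_1+s_2)\mathcal M(\mathbf F)$, which implies (a). In the setting of (b), it follows that $|\mathcal M(\mathbf F)_{12}|\le8\epsilon$. Write $\mathbf F=\mathcal M(\mathbf F)\mathbf S$ with $\mathbf S\succ0$. Then $|F_{11}-\mathcal M(\mathbf F)_{11}S_{11}|\le32\epsilon$. These two bounds control the modulus and the phase of $\mathcal M(\mathbf F)_{11}$. ■

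## III. AN INVARIANT FAMILY OF SEPARATORS

### A. Reduction to Frequency Blocks

Let $\Gamma$ be a vector space over $\mathbb F_3$ with $N$ elements. For $v\in\Gamma$, put $\chi_v(s)=e^{2\pi i\,v\cdot s/3}$ and $\mathbf q_v=\chi_v/\sqrt N\in\mathbb C^\Gamma$. Fix a subspace $\Gamma_0$ of index $R\ge9$ and a set $\mathcal A=\{\pm a_1,\dots,\pm a_n\}\subset\Gamma_0$ with $2n$ elements. We call a frequency $v$

- *active* if $v\in\mathcal A$,
- *passive* if $v\in\Gamma_0\setminus\mathcal A$,
- *outer* if $v\notin\Gamma_0$.

For each $v\notin\mathcal A$ we add a coordinate vector $\mathbf e_v$, and we work in
$$\mathbb C^p=(\mathbb C^\Gamma\oplus\mathbb C^{\Gamma\setminus\mathcal A})\otimes\mathbb C^M .$$
The sources in the first summand have kurtosis 1. The $M$ sources attached to $\mathbf e_v$ have kurtosis $\kappa_v=\kappa_{-v}\in[1/2,3/2]$.

Let $M_v=M_{-v}$ be a divisor of $M$ of the form $3^a4^b$. Let $\mathbf E_v$ be an $M\times M$ unitary matrix whose nonzero entries have modulus $M_v^{-1/2}$. Kronecker products of $3\times3$ Fourier matrices, $4\times4$ Hadamard matrices and an identity provide one over $\mathbb Q(i,\sqrt3)$. Put
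$$\ell_v=\frac1{NM_v},\qquad \mathbf T_v=[\,\mathbf q_v\otimes\mathbf I\quad \mathbf e_v\otimes\mathbf E_v\,].$$
Our family consists of the unitary matrices
$$\mathbf\Psi=\sum_{v\in\mathcal A}x_v\,\mathbf q_v\mathbf q_v^H\otimes\mathbf I+\sum_{v\notin\mathcal A}\mathbf T_v(\mathbf U_v\otimes\mathbf I)\mathbf T_v^H, \tag{2}$$
where $x_{\pm a_j}=e^{\pm i\theta_j}$, each $\mathbf U_v$ is a $2\times2$ unitary matrix, and $\mathbf U_{-v}=\bar{\mathbf U}_v$.

Multiplying the second row or column of $\mathbf U_v$ by a phase multiplies some rows or columns of $\mathbf\Psi$ by that phase. This preserves $\mathcal J$ and commutes with (1). We call these phases *inessential*. We may reset them before every iteration so that
$$\mathbf U_v=\begin{bmatrix}x_v&c_v\\c_v&-\bar x_v\end{bmatrix},\qquad c_v=\sqrt{1-|x_v|^2}. \tag{3}$$
Define the real function $h=N^{-1}\sum_vx_v\chi_v$ and
$$g_v=\sum_sh(s)^3\overline{\chi_v(s)}=N^{-2}\sum_{a+b+c=v}x_ax_bx_c .$$
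Since $\|h\|_2\le1$, we have $|g_v|\le1$.

*Lemma 2:* Suppose that $g_v\ne0$ for active $v$, and that the matrices
$$\mathbf F_v=\begin{bmatrix}g_v&\kappa_v\ell_vc_v^3\\ \ell_vc_v^3&-\kappa_v|x_v|^2\bar x_v\end{bmatrix},\qquad v\notin\mathcal A, \tag{4}$$
are nonsingular. Then $\mathbf G(\mathbf\Psi)$ is nonsingular and (1) preserves the family. The update is $x_v^+=g_v/|g_v|$ for active $v$, and $\mathbf U_v^+=\mathcal M(\mathbf F_v)$ otherwise. Moreover, on the whole family,
$$\frac{\mathcal J}{M}=N\sum_sh(s)^4+\sum_{v\notin\mathcal A}\big[\kappa_v|x_v|^4+(1+\kappa_v)\ell_vc_v^4\big]. \tag{5}$$

*Proof:* The upper left block of $\mathbf\Psi$ is $[h(s-s')]\otimes\mathbf I$. Its entrywise cube has the same form, with $g_v$ in place of $x_v$. The other blocks are
$$c_v\mathbf q_v\mathbf e_v^H\otimes\mathbf E_v^H,\qquad c_v\mathbf e_v\mathbf q_v^H\otimes\mathbf E_v,\qquad-\bar x_v\mathbf e_v\mathbf e_v^H\otimes\mathbf I .$$
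They have disjoint supports. Their nonzero entries have squared moduli $\ell_vc_v^2$, $\ell_vc_v^2$ and $|x_v|^2$, respectively. Thus $\mathbf G$ has the form (2) with $g_v$ and $\mathbf F_v$ in place of $x_v$ and $\mathbf U_v$, and $\mathcal M$ acts block by block. Summing fourth powers gives (5). ■

### B. The Outer Frequencies

We give all outer frequencies the same parameters $\kappa_*,M_*,\ell_*$ and the same real value $x_v=z\in[0,1)$. Let $X=(x_v)_{v\in\Gamma_0}$, and define
$$m=\frac1N\sum_{v\in\Gamma_0}x_v,\qquad m_0=\sqrt{\frac{(1+\kappa_*)\ell_*}{3}},\qquad \lambda=\frac z{\sqrt{1-z^2}},\qquad \gamma=1-\frac1R .$$
The next lemma shows that a small $z$ grows when $|m|>m_0$ and decays when $|m|<m_0$.

*Lemma 3:* Put
$$\tau=3\gamma mz^2+\gamma(1-2/R)z^3,$$
$$q(m,z)=3(m^2-m_0^2)+3(1-2/R)mz+(\gamma^3+R^{-3}+\kappa_*+3m_0^2)z^2 .$$
For $v\in\Gamma_0$, we have $g_v=g_v|_{z=0}+\tau$. The outer blocks $\mathbf F_v$ are nonsingular and produce a common value $z^+\in[0,1)$. Furthermore,
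$$\lambda^+=\lambda\Big(1+\frac{q(m,z)}{3m_0^2(1-z^2)}\Big), \tag{6}$$
$$\mathcal J=\mathcal J|_{z=0}+4\gamma NM\int_0^zs\,q(m,s)\,ds. \tag{7}$$

*Proof:* The outer frequencies contribute to $h$ only on the annihilator of $\Gamma_0$, which has $R$ elements. On that set, $h$ equals $m+\gamma z$ at the origin and $m-z/R$ elsewhere. For $v\in\Gamma_0$, the change in $g_v$ is therefore
$$(m+\gamma z)^3+(R-1)(m-z/R)^3-Rm^3=\tau .$$
For outer $v$, we get $g_v=g_*:=(m+\gamma z)^3-(m-z/R)^3\ge0$. Hence $\det\mathbf F_v<0$, and Lemma 1(a) gives
$$\lambda^+=\frac{g_*+\kappa_*z^3}{3m_0^2(1-z^2)^{3/2}} .$$
Now (6) follows from the identity $g_*+\kappa_*z^3-3m_0^2z(1-z^2)=zq(m,z)$. Differentiating (5) in $z$ and using the same identity gives (7). ■

## IV. SIMULATION OF GRADIENT ASCENT

Let $V$ be a polynomial on $\mathbb R^k$. A *$\xi$-path of $V$ from $\mathbf y^0$* is a sequence satisfying
$$\mathbf y^{(t+1)}=\mathbf y^{(t)}+\eta\big(\nabla V(\mathbf y^{(t)})+\boldsymbol\varepsilon^{(t)}\big),$$
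where $\|\mathbf y^{(0)}-\mathbf y^0\|\le\xi$, $\|\boldsymbol\varepsilon^{(t)}\|\le\xi$, and $\eta\in(0,\xi]$ is constant.

*Theorem 1:* Fix $\delta\in(0,1/2]$ and a degree bound. Let a rational polynomial $V$ obeying that bound, a rational $\mathbf y^0\in[-1,1]^k$ and a rational $\xi>0$ be given. In polynomial time one can construct an instance with kurtoses in $[1-\delta,1+\delta]$, a set of $k$ vectors and a matrix $\mathbf B$, for which there is a $\xi$-path of $V$ from $\mathbf y^0$ with the following properties. Until the path leaves $[-2,2]^k$,

- $\mathbf G(\mathbf\Psi^{(t)})$ is nonsingular;
- the $k$ vectors are eigenvectors of $\mathbf\Psi^{(t)}$;
- the arguments $\boldsymbol\phi^{(t)}$ of their eigenvalues satisfy $\|\mathbf B\boldsymbol\phi^{(t)}-\mathbf y^{(t)}\|\le\xi$.

The proof occupies this section. Fix an even $D\ge8$ such that $D-2$ exceeds the degree bound. We may assume that $V(0)=0$. We also subtract from $V$ a positive multiple of $\|\mathbf y\|^{D-2}$ whose gradient is at most $\xi/2$ on $[-2,2]^k$. This makes $V$ bounded above on $\mathbb R^k$, by a number of polynomial bit length.

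We use two kinds of constants.

- $O_k(\cdot)$ hides a polynomial in $k$ that does not depend on $V$ or on the parameters $Q,N,\sigma$ introduced below.
- $O(\cdot)$, $C$ and $1/c$ denote positive bounds of the form $2^{\mathrm{poly}}$, where the polynomial is in the input length. They do not depend on $\sigma$.

We first choose $Q$ polynomially large in $k$, and then choose $\sigma=2^{-\mathrm{poly}}$ sufficiently small.

### A. Choice of the Frequencies

The active phases $\theta_1,\dots,\theta_n$ consist of *main phases* and *helpers*. The intended values of the main phases depend on $\boldsymbol\phi\in\mathbb R^k$:
$$\theta_{\boldsymbol\beta,l}=\boldsymbol\beta\cdot\boldsymbol\phi+\frac{2\pi l}3,\qquad \theta_\circ=\phi_1-\frac{2\pi}3. \tag{8}$$
Here $l\in\{-1,0,1\}$, and $\boldsymbol\beta\in\mathbb Z^k$ satisfies $1\le\|\boldsymbol\beta\|_1\le D$. We call the $k$ phases with $l=0$ and $\boldsymbol\beta$ a standard basis vector *basic*. They define $\boldsymbol\phi$.

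We list linear forms, each involving six distinct phases with coefficients $\pm1$. Every form has its own private helpers, with coefficient $+1$.

- *Links.* There is one for each nonbasic main phase. If $\|\boldsymbol\beta\|_1\ge2$, write $\boldsymbol\beta=\boldsymbol\beta'+\boldsymbol\beta''$ with two vectors of smaller 1-norm. The link is $\theta_{\boldsymbol\beta,l}-\theta_{\boldsymbol\beta',0}-\theta_{\boldsymbol\beta'',1}$ plus three helpers. Each remaining nonbasic phase has an intended value $\pm\phi_j+\text{const}$. Its link is that phase minus $\pm\phi_j$, plus four helpers.
- *Controls.* For each $(\boldsymbol\beta,l)$, the control is $\theta_{\boldsymbol\beta,l}$ plus five helpers.

In each link, one helper has the intended value in $\{0,\pm2\pi/3\}$ that makes the link vanish modulo $2\pi$. All other helpers have intended value 0. Let $\boldsymbol\nu$ collect the deviations of the nonbasic phases from their intended values. Then $(\boldsymbol\phi,\boldsymbol\nu)$ are affine coordinates for $\boldsymbol\theta$, and $n=O_k(1)$. Define
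$$P_v(\boldsymbol\theta)=\sum_{\substack{a,b,c\in\mathcal A\\a+b+c=v}}x_ax_bx_c .$$

*Lemma 4:* In polynomial time one can find $\Gamma_0$ with $|\Gamma_0|=O_k(1)$ and $a_1,\dots,a_n\in\Gamma_0$ such that:

(a) any five of the $a_j$ are linearly independent;

(b) if $i\ne j$ and $v=a_i\pm a_j$, then $|P_v|^2=18+18\cos3(\theta_i\mp\theta_j)$;

(c) if $\mathbf r\cdot\boldsymbol\theta$ is a listed form and $v$ is the sum of the $a_j$ of its first three helpers, then $|P_v|^2=72+72\cos(\mathbf r\cdot\boldsymbol\theta)$.

The frequencies in (b), for $i<j$, and in (c) are passive and are distinct up to sign.

*Proof:* Let $\mathcal C\subset\mathbb F_3^n$ be spanned by the coefficient vectors $\mathbf r$. Each $\mathbf r$ has weight six and at least three private coordinates. Thus every nonzero word of $\mathcal C$ has weight at least six.

A word of weight six that involves several forms must involve exactly two. Both must have three helpers, and their main parts must cancel. This is impossible, because the phase with the largest $\|\boldsymbol\beta\|_1$ identifies such a link. Hence the only words of weight six are the vectors $\pm\mathbf r$.

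Start with $\mathbb F_3^n/\mathcal C$, and let the $a_j$ be the images of the standard basis. While some vector is not a sum of at most six elements $\pm a_j$, take the quotient by that vector. This creates no new relation of weight at most six. It ends with a space $\Gamma_0$ of size at most $(2n+1)^6$, and (a) holds.

By (a), the only triples in $\mathcal A$ with sum $a_i+a_j$ are $(-a_i,-a_i,a_j)$ and $(a_i,-a_j,-a_j)$, each in three orders. This gives (b), the other sign being similar. In (c), a second representation of $v$ yields a word of weight six containing the three helpers. That word is $\mathbf r$. So $v$ has exactly two representations, each in six orders, which gives (c). The last assertion follows from the same description of the short words. ■

By (a), four active frequencies sum to zero only if they cancel in pairs. Consequently,
$$P_v=(6n-3)x_v\quad(v\in\mathcal A), \tag{9}$$
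and the purely active part of (5) does not depend on $\boldsymbol\theta$.

### B. Shaping the Objective Function

Let $Q$ be a large power of 3, and extend $\Gamma_0$ to a space $\Gamma$ with $N=Q^{16}$ elements. We assign the passive parameters as follows, identically at $v$ and $-v$.

- At the frequency of each link in Lemma 4(c), set $M_v=Q^2$ and $\kappa_v=1$. Do the same at $a_i\pm a_j$ for every two helpers $i,j$ of a common form.
- At the frequency of the control $(\boldsymbol\beta,l)$, set $M_v=Q$ and $2/(1+\kappa_v)=1+\rho_{\boldsymbol\beta,l}$. We require $\|\boldsymbol\rho\|_\infty\le\delta/3$, so that $|\kappa_v-1|\le\delta$.
- At all other passive frequencies, set $M_v=\kappa_v=1$.

We take $M=Q^2M_*$. For passive $v$, write $x_v=M_vu_v/N$. Put
$$f(X)=\frac{N^3}{MQ}\,\mathcal J|_{z=0},\qquad \mathcal N=\{X:\ \|\boldsymbol\phi\|\le r,\ \|\boldsymbol\nu\|\le r,\ |u_v|\le2|\Gamma_0|^2\}.$$

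*Lemma 5:* There are $c_0,r>0$ with $1/c_0,1/r=O_k(1)$ such that the following statements hold once $Q$ exceeds a polynomial in $k$.

(a) For fixed $\boldsymbol\phi$, the function $f$ has a unique maximizer $(\boldsymbol\nu^*,\mathbf u^*)$ in $\mathcal N$. It is interior, nondegenerate and smooth in $(\boldsymbol\phi,\boldsymbol\rho)$. If $\Phi(\boldsymbol\phi)$ is the maximum, then $\|\boldsymbol\nu^*\|=O_k(1/Q)$ and
$$f\le\Phi(\boldsymbol\phi)-Q\|\boldsymbol\nu-\boldsymbol\nu^*\|^2/O_k(1). \tag{10}$$

(b) Let $T$ be a polynomial of degree at most $D$, with $T(0)=0$ and coefficients of modulus at most $c_0$. There is a $\boldsymbol\rho$ for which $\Phi-\Phi(0)$ has the Taylor polynomial $T-c_0\|\boldsymbol\phi\|^D$ of order $D$, and
$$\Phi(\boldsymbol\phi)\le\Phi(0)+T(\boldsymbol\phi)-\tfrac12c_0\|\boldsymbol\phi\|^D\qquad(\|\boldsymbol\phi\|\le r). \tag{11}$$
This $\boldsymbol\rho$ is $O_k(1)$-Lipschitz in $T$. It can be computed in time polynomial in the input length and the number of digits required.

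(c) On $\mathcal N$, we have $1\le Nm\le2n+1$ and $|\theta_j|\le3\pi/4$. Along the maximizers in (a), $\partial(Nm)/\partial\phi_1\ge1$ at $\boldsymbol\phi=0$.

*Proof:* In this proof, each error estimate also holds for derivatives of any fixed order, including derivatives in $\boldsymbol\rho$. Expand (5), using
$$N\sum_sh(s)^4=N^{-2}\sum_{a+b+c+d=0}x_ax_bx_cx_d .$$
Up to a term independent of $X$,
$$f=\sum_{v\text{ passive}}\frac{M_v}Q\Big[4\Re(u_v\bar P_v)-2(1+\kappa_v)|u_v|^2\Big]+O_k(Q^7/N).$$
The bracket equals
$$\frac{2|P_v|^2}{1+\kappa_v}-2(1+\kappa_v)\Big|u_v-\frac{P_v}{1+\kappa_v}\Big|^2 .$$
The curvature in $\mathbf u$ is at least $1/Q$, while the error is $O_k(Q^{-9})$. Also, $|P_v|\le|\Gamma_0|^2$. Thus $f$ is strictly concave in $\mathbf u$, with the interior maximizer $u_v=P_v/(1+\kappa_v)+O_k(Q^{-8})$. By Lemma 4, its maximum over $\mathbf u$ is
$$\text{const}+Qf_0(\boldsymbol\nu)+144\sum_{\boldsymbol\beta,l}(1+\rho_{\boldsymbol\beta,l})\cos(\mathbf r_{\boldsymbol\beta,l}\cdot\boldsymbol\theta)+O_k(1/Q). \tag{12}$$
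Here $\mathbf r_{\boldsymbol\beta,l}$ is the control. The function $f_0$ is the sum of the terms $144\cos(\mathbf r\cdot\boldsymbol\theta)$ over links and $36\cos3(\theta_i\pm\theta_j)$ over the selected helper pairs.

Every cosine in $f_0$ equals 1 at $\boldsymbol\nu=0$. The helper pairs determine the helper deviations. The links then determine the main deviations, through a recursion of depth at most $D$. Hence $\nabla^2f_0\preceq-\mathbf I/O_k(1)$ on $\|\boldsymbol\nu\|\le r$ for a suitable $r$.

Divide (12) by $Q$ and apply the implicit function theorem. This proves (a). Since $\sum_l\cos(\boldsymbol\beta\cdot\boldsymbol\phi+2\pi l/3)=0$, it also gives
$$\Phi(\boldsymbol\phi)=\text{const}+144\sum_{\boldsymbol\beta,l}\rho_{\boldsymbol\beta,l}\cos\Big(\boldsymbol\beta\cdot\boldsymbol\phi+\frac{2\pi l}3\Big)+O_k(1/Q). \tag{13}$$

Let $\mathcal T(\boldsymbol\rho)$ list the Taylor coefficients of $\Phi$ in degrees $1,\dots,D$. By (13), $\mathcal T(\boldsymbol\rho)=\mathcal T_0\boldsymbol\rho+O_k(1/Q)$, where $\mathcal T_0$ is linear.

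The map $\mathcal T_0$ has a right inverse $\mathcal S$ of norm $O_k(1)$. To see this, take any polynomial of degree at most $D$ and replace $\phi_j$ by the arcsine series in $\sin\phi_j$. Truncating at total degree $D$ gives a trigonometric polynomial of degree at most $D$ with the same Taylor coefficients through order $D$. At each frequency, the three shifted cosines span both the sine and the cosine.

For the target $T-c_0\|\boldsymbol\phi\|^D$, iterate
$$\boldsymbol\rho\leftarrow\mathcal S\big(\text{target}-\mathcal T(\boldsymbol\rho)+\mathcal T_0\boldsymbol\rho\big).$$
For small $c_0$ and large $Q$, this maps $\|\boldsymbol\rho\|_\infty\le\delta/3$ into $\|\boldsymbol\rho\|_\infty\le\delta/4$ and contracts by a factor $1/2$. Its fixed point has the required Taylor polynomial and is Lipschitz in the target.

To evaluate $\mathcal T$, maximize $f$ at $\boldsymbol\phi=0$ and differentiate the stationarity equations a fixed number of times. The concave problems and linear systems involved have polynomial condition numbers. This gives the claimed running time. The Taylor remainder of $\Phi$ is $O_k(\|\boldsymbol\phi\|^{D+1})$, so (11) holds after reducing $r$.

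Finally, $Nm=2\sum_j\cos\theta_j+O_k(Q^2/N)$. At $\boldsymbol\nu=0$, the triples in (8) cancel in this sum. The helpers of each form contribute a constant that is at least $3/2$, and $\theta_\circ$ contributes $\cos(\phi_1-2\pi/3)$. This gives the bounds in (c) after reducing $r$ again. The derivative in (c) is $\sqrt3+O_k(1/Q)$. ■

### C. The Slow Dynamics

Let $\boldsymbol\rho^0$ correspond to $T=0$, and let $X_*$ be the associated maximizer at $\boldsymbol\phi=0$. It is a critical point of $f$. We use the coordinates $(\boldsymbol\phi,\boldsymbol\mu)$, where $\boldsymbol\mu$ lists the independent real components of $(\boldsymbol\nu-\boldsymbol\nu^*,\mathbf u-\mathbf u^*)$. In these coordinates,
$$-\nabla^2f(X_*)=\mathrm{diag}(\mathbf 0,\mathbf H),\qquad\mathbf H\succ0 .$$

We first linearize (1) at $z=0$. Let $Z$ consist of $(\boldsymbol\phi,\boldsymbol\mu)$ and the inessential phases of the passive blocks. Let $L(Z,Z')$ be the affine tangent function of the convex objective $N^3\mathcal J/(MQ)$ at $\mathbf\Psi(Z)$, evaluated at $\mathbf\Psi(Z')$. Then $Z^+$ maximizes $L(Z,\cdot)$, and $\nabla_2L(Z,Z)=\nabla f(Z)$.

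At $X_*$, criticality means that $\bar x_vg_v$ is real for active $v$ and that $\mathbf U_v^H\mathbf F_v$ is Hermitian for passive $v$. The former numbers are positive by (9). For the latter matrices, (3) and (4) give
$$\mathbf U_v^H\mathbf F_v=\ell_v\,\mathrm{diag}(1,\kappa_v)+O_k(N^{-2})\succ0,$$
since $\ell_v\ge N^{-9/8}$. Hence $Z_*$ is a fixed point, the iteration is smooth near it, and $Z_*$ is a nondegenerate maximum of $L(Z_*,\cdot)$.

Put $\mathbf D=-(\nabla_2^2L(Z_*,Z_*))^{-1}\succ0$. Suppose that $Z-Z_*$ and $\boldsymbol\rho-\boldsymbol\rho^0$ are $O(\sigma)$, and that $z\le\sigma$. Expanding $\nabla_2L(Z,Z^+)=0$, and using Lemma 3 for the effect of $z$, we get
$$Z^+-Z=\mathbf D\nabla f+O(\sigma\|\nabla f\|+z^2). \tag{14}$$

Let $\mathbf D_{11},\mathbf D_{12},\mathbf D_{21},\mathbf D_{22}$ be the blocks of $\mathbf D$ belonging to $(\boldsymbol\phi,\boldsymbol\mu)$. By convexity, $f-L(Z_*,\cdot)$ is minimal at $Z_*$, so $-\nabla^2f\preceq\mathbf D^{-1}$ there. Minimizing the quadratic form on the right over all coordinates except $\boldsymbol\mu$ gives $\mathbf H\preceq\mathbf D_{22}^{-1}$. Therefore $\mathbf I-\mathbf D_{22}\mathbf H$ contracts the norm $(\boldsymbol\mu^T\mathbf H\boldsymbol\mu)^{1/2}$ by a factor $1-c$.

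Choose $\mathbf A$ with
$$\mathbf A\mathbf A^T=\mathbf D_{11}-\mathbf D_{12}\mathbf D_{22}^{-1}\mathbf D_{21}.$$
We may multiply $\mathbf A$ on the right by an orthogonal matrix. By Lemma 5(c), we can thus arrange that
$$\mathbf A^T\nabla_{\boldsymbol\phi}m(X_*)=(\alpha,0,\dots,0)^T,\qquad\alpha\ge c. \tag{15}$$
Now apply Lemma 5(b) with
$$T(\boldsymbol\phi)=\sigma^{D-1}V(\mathbf A^{-1}\boldsymbol\phi/\sigma).$$
Its coefficients are $O(\sigma)$, so $\boldsymbol\rho-\boldsymbol\rho^0=O(\sigma)$. We round $\mathbf A$ and $\boldsymbol\rho$ to rationals with accuracy $\sigma^D$. The resulting errors are absorbed in the estimates below. Since $V$ is bounded above, (11) gives
$$\Phi(\boldsymbol\phi)\le\Phi(0)+C\sigma^{D-1}-\tfrac12c_0\|\boldsymbol\phi\|^D\qquad(\|\boldsymbol\phi\|\le r). \tag{16}$$

Define
$$\mathbf y=\sigma^{-1}\mathbf A^{-1}(\boldsymbol\phi-\mathbf D_{12}\mathbf D_{22}^{-1}\boldsymbol\mu).$$
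We start within $\sigma^D$ of $(\boldsymbol\phi,\boldsymbol\mu)=(\sigma\mathbf A\mathbf y^0,0)$. By stereographic projection, we can take the $x_v$ in $\mathbb Q(i)$ and the $c_v$ in $\mathbb Q$, with polynomial bit length.

*Lemma 6:* Let $\hat z\le\sigma^2$. As long as $\mathbf y\in[-2,2]^k$ and $z\le\hat z$, the gradient is nonsingular, both $\boldsymbol\mu$ and $\boldsymbol\mu^+$ are $O(\sigma^{D-2}+\hat z^2)$, and
$$\mathbf y^+=\mathbf y+\sigma^{D-3}\nabla V(\mathbf y)+O(\sigma^{D-2}+\hat z^2/\sigma). \tag{17}$$

*Proof:* Assume the bound on $\boldsymbol\mu$ at the current step. Then $\boldsymbol\phi=O(\sigma)$, so (14) applies. Since $f(\boldsymbol\phi,0)=\Phi(\boldsymbol\phi)$ and $\nabla_{\boldsymbol\mu}f(\boldsymbol\phi,0)=0$,
$$\nabla_{\boldsymbol\phi}f=\sigma^{D-2}\mathbf A^{-T}\nabla V(\mathbf y)+O(\sigma^{D-1}+\|\boldsymbol\mu\|^2),$$
$$\nabla_{\boldsymbol\mu}f=-\mathbf H\boldsymbol\mu+O(\sigma\|\boldsymbol\mu\|).$$
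Thus
$$\boldsymbol\mu^+=(\mathbf I-\mathbf D_{22}\mathbf H)\boldsymbol\mu+O(\sigma\|\boldsymbol\mu\|+\sigma^{D-2}+\hat z^2).$$
The contraction preserves the bound on $\boldsymbol\mu$, measured in the $\mathbf H$-norm. In the increment of $\boldsymbol\phi-\mathbf D_{12}\mathbf D_{22}^{-1}\boldsymbol\mu$, the leading terms containing $\nabla_{\boldsymbol\mu}f$ cancel. What remains is $\mathbf A\mathbf A^T\nabla_{\boldsymbol\phi}f+O(\sigma^{D-1}+\hat z^2)$, which gives (17). ■

*Proof of Theorem 1:* Take $z=0$, $M_*=\kappa_*=1$, $\eta=\sigma^{D-3}$ and $\mathbf B=\sigma^{-1}\mathbf A^{-1}$. For each basic phase $\theta_j$, take one vector in $\mathbf q_{a_j}\otimes\mathbb C^M$. By Lemma 3, $z$ remains zero. Lemma 6 gives the result for small $\sigma$. ■

## V. COMPLEXITY OF PREDICTING CONVERGENCE

Fix a PSPACE-complete language $\mathcal L$. The following lemma encodes it in gradient ascent.

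*Lemma 7:* From an input word one can compute, in polynomial time, a rational polynomial $V$ of bounded degree, a point $\mathbf y^0$ and a number $\xi>0$ with the following properties. Every $\xi$-path of $V$ from $\mathbf y^0$ stays in $[-1,1]^k$. Moreover:

(a) if the word is not in $\mathcal L$, then $y_1^{(t)}\le-1/4$ for all $t$;

(b) if the word is in $\mathcal L$, then $y_1^{(t)}\ge1/5$ for all large $t$, and
$$\sum_{s<t}\Big(y_1^{(s)}+\frac1{100}\Big)>0\quad\text{implies}\quad y_1^{(t)}>\frac1{20}.$$

*Proof:* See the Appendix. ■

We can now state the main result.

*Theorem 2:* Fix $\delta\in(0,1/2]$. Consider instances with kurtoses in $[1-\delta,1+\delta]$ for which $\mathbf G(\mathbf\Psi^{(t)})$ is nonsingular for all $t$. It is PSPACE-hard to distinguish the following cases.

- *Separation:* $|\Psi^{(t)}_{jj}|\to1$ for every $j$.
- *Failure:* $|\Psi^{(t)}_{ij}|^2\le p^{-1/3}$ for all $i$, $j$ and $t$.

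The simulation of Section IV takes place in a very small neighborhood of $X_*$. We use the outer frequencies to turn its answer into one of the two cases. This requires an estimate that remains valid away from $X_*$.

*Lemma 8:* Suppose that $|x_v|\le N^{-4/5}$ for all passive $v$. For active $v$,
$$N^2g_v=(6n-3)x_v+N^2\tau+O_k(N^{-4/5}). \tag{18}$$
For passive $v$, the matrix $\mathbf F_v$ is nonsingular and
$$x_v^+=b_v(\tau+w_v),\qquad0<b_v\le1/\ell_v,\qquad|w_v|\le(|\Gamma_0|^2+1)N^{-2}. \tag{19}$$

*Proof:* Equation (18) follows from (9) and Lemma 3. From (4),
$$-\det\mathbf F_v=\kappa_v\big(|x_v|^2g_v\bar x_v+\ell_v^2c_v^6\big). \tag{20}$$
The first term in parentheses has modulus at most $N^{-12/5}$, while $\ell_v^2\ge N^{-9/4}$. So $\mathbf F_v$ is nonsingular. Its singular values sum to at least $|F_{12}|+|F_{21}|\ge\ell_v$. Finally, the bound
$$|g_v-\tau|\le|\Gamma_0|^2N^{-2}\qquad(v\in\Gamma_0) \tag{21}$$
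holds for every $X$. Lemma 1(a) now gives (19). ■

*Proof of Theorem 2:* Apply the construction of Section IV to the data of Lemma 7. It remains to choose the outer parameters.

Consecutive numbers of the form $3^a4^b$ have ratios tending to 1, because $\log4/\log3$ is irrational. For large $N$, Lemma 5(c) therefore allows us to choose $M_*\le N$ of this form with
$$|3m(X_*)^2NM_*-2|\le\delta/2 .$$
We then choose a rational $\kappa_*\in[1-\delta,1+\delta]$ such that $m_0$ is within $\sigma^2$ of the value of $m$ at $(\boldsymbol\phi,\boldsymbol\mu)=0$, for the final parameter $\boldsymbol\rho$. We take $0<z^{(0)}\le\sigma^D$, with $z^{(0)}$ and $\sqrt{1-(z^{(0)})^2}$ rational. The resulting instance is computable in polynomial time, and
$$p\le2NQ^2M_*\le N^3 .$$

In the setting of Lemma 6, (15) gives $m-m_0=\alpha\sigma y_1+O(\sigma^2)$. By (6),
$$\log\frac{\lambda^+}\lambda=\frac{2\alpha\sigma}{m_0}\big(y_1+O(\sigma)\big). \tag{22}$$
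While $z\le\sigma^{D/2}$, (17) shows that the iterates $\mathbf y^{(t)}$ form an initial segment of a $\xi$-path. Lemma 7 keeps them in $[-1,1]^k$.

**The word is not in $\mathcal L$.** By (22) and Lemma 7(a), $z$ decreases at every step. Thus Lemma 6 applies forever, and $X$ stays in $\mathcal N$. The entries of the upper left block of $\mathbf\Psi$ are $O_k(1/N)$. Those of the two off-diagonal blocks have modulus at most $N^{-1/2}$, and those of the last block at most $N^{-4/5}$. Hence $|\Psi_{ij}|^2\le1/N\le p^{-1/3}$, which is the failure case.

**The word is in $\mathcal L$.** We follow the trajectory through five stages.

*Stage 1: $z$ begins to grow.* By Lemma 7(b) and (22), there is a first time $t_1$ at which $z>\sigma^{D/2}$. Since $\lambda^{(t_1)}>\lambda^{(0)}$, summing (22) and applying Lemma 7(b) gives $y_1^{(t_1)}>1/20$.

Now use Lemma 6 with $\hat z=2\sigma^{(D-3)/2}$. Each step moves $\mathbf y$ by $O(\sigma^{D-4})$. While $y_1\ge1/40$, it also multiplies $\lambda$ by a factor between $1+c\sigma$ and 2. In $O(\sigma^{-1}\log(1/\sigma))$ steps, $\mathbf y$ moves by less than $1/40$. Hence there is a time $t_2$ at which
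$$\hat z/2\le z\le\hat z,\qquad y_1\ge1/40,\qquad\boldsymbol\mu=O(\sigma^{D-3}).$$

*Stage 2: monotonicity prevents $z$ from returning.* By (7), the scaled objective equals $f(X)+\Omega$, where
$$\Omega=\frac{4\gamma N^4}Q\int_0^zs\,q(m,s)\,ds .$$
At $t_2$ we have $f\ge\Phi(0)-C\sigma^{D-1}$ and $q(m,s)\ge c\sigma$. Since the objective does not decrease,
$$f+\Omega\ge\Phi(0)+c\sigma^{D-2} \tag{23}$$
from $t_2$ onward.

Put $z_1=100|\Gamma_0|/N$, and suppose that $X\in\mathcal N$ and $z\le z_1$. By (16) and (23), $\Omega\ge c\sigma^{D-2}/2$. Since $m>0$, the function $q(m,\cdot)$ is increasing. Therefore $q(m,z)$ has a positive lower bound independent of $t$. By (6), $\lambda$ grows by a fixed factor.

We check that $X^+\in\mathcal N$. For $z\le z_1$, we have $\Omega=O_k(1/Q)$. Thus (23) gives $f\ge\Phi(0)-O_k(1/Q)$. For large $Q$, (10) and (16) then force
$$\|\boldsymbol\phi\|\le r/2,\qquad\|\boldsymbol\nu\|\le r/2 .$$
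Also, $\tau=O_k(N^{-3})$. Lemma 8 shows that the gradient is nonsingular, that the phases move by $O_k(N^{-4/5})$, and that $|u_v^+|\le2|\Gamma_0|^2$. So $X^+\in\mathcal N$. It follows that $z$ eventually exceeds $z_1$, with $X$ still in $\mathcal N$.

*Stage 3: $z$ grows independently of $X$.* We always have $|m|\le|\Gamma_0|/N$, and also $m_0\le2|\Gamma_0|/N$. For $z\ge z_1$, Lemma 3 therefore gives
$$q\ge z^2/2,\qquad\lambda^+\ge2\lambda,\qquad z^3/2\le\tau\le2z^3. \tag{24}$$
The condition $\tau\le N^{-39/20}$ can thus persist for at most $\log_2N$ further steps. During these steps, (19) gives
$$|x_v^+|\le2N^{9/8-39/20}\le N^{-4/5}$$
for passive $v$, so Lemma 8 continues to apply.

If $|\theta_j|\le5\pi/6$, adding $N^2\tau\ge0$ to $(6n-3)e^{i\theta_j}$ leaves a modulus of at least $(6n-3)/2$. It does not increase the absolute value of the argument. By (18), $|\theta_j|$ therefore increases by at most $O_k(N^{-4/5})$ per step. It starts at or below $3\pi/4$, so it stays below $5\pi/6$. All gradients in this stage are nonsingular.

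*Stage 4: the frequencies in $\Gamma_0$ align.* Once $\tau>N^{-39/20}$, (24) ensures that $\tau\ge N^{-39/20}/4$ at all later times. By (21), every $g_v$ with $v\in\Gamma_0$ then lies in the sector
$$\mathcal W=\{w\ne0:\ |\arg w|\le\pi/4\}.$$
By Lemma 8, the first such iteration is nonsingular and puts every $x_v$ in $\mathcal W$.

This property persists. For active $v$ it is immediate. For passive $v$, the number (20) is nonzero, and its argument lies between 0 and $\arg(g_v\bar x_v)$. With $\omega$ as in Lemma 1, the argument of $-\omega x_v$ thus lies between those of $x_v$ and $g_v$. Lemma 1(a) shows that $x_v^+$ is a positive multiple of $g_v-\omega\kappa_v|x_v|^2x_v$, which belongs to $\mathcal W$.

Consequently, all later gradients are nonsingular. By (24), $z\to1$.

*Stage 5: separation.* Let $\Delta=\max_{v\in\Gamma}|x_v-1|$. Eventually $\tau\ge1/3$. The off-diagonal entries in (4) are at most $2/N$. Hence (21) and Lemma 1(b) give $\Delta=O_k(1/N)$ for all large $t$.

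By Parseval's identity, $h(0)\ge1-\Delta$ and $\sum_{s\ne0}h(s)^2\le\Delta^2$. Thus $|g_v-h(0)^3|\le\Delta^3$. Also, $c_v^2\le2\Delta$. Lemma 1(b) now gives $\Delta^+\le C_1\Delta^{3/2}$, where $C_1$ is an absolute constant. Therefore $\Delta\to0$.

The diagonal entries of $\mathbf\Psi$ have moduli $|h(0)|$ and $|x_v|$. All of them tend to 1, which is the separation case. ■

## VI. IDENTICAL SOURCES AS A SPECIAL CASE

Theorem 2 uses small differences between the kurtoses. Exponentially slow separation needs no such differences. It already occurs next to the $4\times4$ Householder reflection that is identified as a global minimum in [1, Theorem 6].

*Theorem 3:* Let $p=4$, $\mathbf K=\mathbf I$ and $\mathbf v=\frac12(1,1,1,1)^T$. For an integer $b\ge1$, let
$$\mathbf\Psi^{(0)}=\mathbf I+(x-1)\mathbf v\mathbf v^T,\qquad x=-\frac{1-i2^{-b}}{1+i2^{-b}} .$$
Then (1) separates the sources. As $b\to\infty$, the first time at which some $|\Psi_{ij}|^2$ reaches $1/2$ is $(1+o(1))4^b/8$. Started from any row of $\mathbf\Psi^{(0)}$, the one-unit algorithm reaches this level in a number of iterations linear in $b$.

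*Proof:* All constants in this proof are absolute. Write $x=e^{i\theta}$ with $0<\theta<\pi$, and put $w=1+\cos\theta$. The diagonal and off-diagonal entries of $\mathbf\Psi$ are $(3+x)/4$ and $(x-1)/4$. A direct calculation gives
$$8\mathbf G=(3w+2x)\mathbf v\mathbf v^T+(2+2w+wx)(\mathbf I-\mathbf v\mathbf v^T).$$
Both coefficients are nonzero. Up to a global phase, the next iterate has the same form, with
$$\theta^+=\arg Y,\qquad Y=(3w+2x)(2+2w+w\bar x).$$
We have
$$\Im Y=(2-w)(2+3w)\sin\theta>0,\qquad\Im(\bar xY)=-(8w+6w^3)\sin\theta<0 .$$
Hence $0<\theta^+<\theta$. By continuity $\theta\to0$, which proves separation.

Put $\beta=\pi-\theta$. For small $\beta$, the second identity gives $\beta^+=\beta+\beta^3+O(\beta^5)$. Thus $\beta^{-2}$ decreases by $2+O(\beta^2)$ per iteration. Initially $\beta=2\arctan2^{-b}$, and reaching the stated level from any fixed positive $\beta$ takes a bounded number of steps. This gives the asserted time.

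In each initial row, the largest squared modulus exceeds the others by a factor $1+\Theta(4^{-b})$. The one-unit algorithm cubes this factor at every step, which proves the last assertion. ■

## VII. CONCLUSION

We have studied the worst-case behavior of the kurtosis fixed point algorithm with symmetric orthogonalization, for complex sources with exact statistics and exact arithmetic. In particular,

- the algorithm simulates gradient ascent on polynomials of bounded degree;
- distinguishing perfect separation from failure at every output is PSPACE-hard, even with nearly equal kurtoses and full rank gradients;
- with four identically distributed sources, separation can take exponentially many iterations in the bit length of the initial point.

Our proof of hardness does not cover real matrices or exactly equal kurtoses. These two cases are left open.

## APPENDIX
## PROOF OF LEMMA 7

### A. An Ascent on the Hypercube

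We first construct a multilinear integer polynomial $\mathcal P$ of bounded degree and a path of binary vectors with the following properties.

- At each vertex of the path except the last, one bit flip leads to the next vertex and raises $\mathcal P$ by 1.
- Every other flip at a vertex of the path lowers $\mathcal P$ by at least 1.
- A known affine function $F$, equal to a sum of bits minus $1/2$, takes the value $1/2$ at the last vertex if the word is in $\mathcal L$. Otherwise it takes the value $-1/2$ there.

Fix a Turing machine that decides $\mathcal L$ in polynomial space. Choose a polynomially bounded $S\ge3$ such that it uses at most $S$ cells and halts in fewer than $2^S$ steps. After halting, it repeats its configuration, with the answer in the first cell.

Write its computation as one string made of $2^S$ rows of length $S$. Row $j$ holds configuration $j$, the binary digits of $j$, and the carries produced when incrementing $j-1$. The alphabet is fixed. After the first row, each symbol is determined by its column, its left neighbor and the three symbols above it. We declare that no symbol is legal when the counter overflows.

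We store a moving window of this string on a ring of $4S$ cells. String position $j$ uses cell $j\bmod4S$. Each cell has one bit per alphabet symbol, and it is empty when all its bits are zero. The path starts with the first two rows. It alternately appends the next symbol and erases the oldest, so the window length alternates between $2S$ and $2S+1$. At the end, the answer lies in a known cell, which defines $F$.

Let $o_j$ indicate that cell $j$ is nonempty. For each arc $I=[i,j]$ of length $2S$ or $2S+1$, define the following functions of the bits.

- $E_I=(1-o_{i-1})o_io_j(1-o_{j+1})$.
- $C_I=1$ if $I$ has length $2S$. Otherwise, $C_I$ indicates that the last symbol obeys the local rule.
- $H_I$ is the sum of the string positions of the two ends of $I$, computed from the counter in its last complete row. It is an affine function of the bits.

Let $n_1=\sum_j(1-o_{j-1})o_j$ count the occupied runs. Let $n_2$ count the pairs of bits that are set in a common cell. Define
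$$\mathcal P=\sum_IE_IC_IH_I-W(n_1+n_2),$$
reduced to multilinear form. Here $W$ exceeds twice an upper bound on the modulus of the first sum by at least 1. The degree is bounded, and the coefficients have polynomial bit length.

On the path, $n_1=1$ and $n_2=0$. The first sum is positive and increases by 1 at each move. Any other flip has one of three effects.

- It increases $n_1+n_2$.
- It leaves a single run of a forbidden length or with an illegal last symbol, making the first sum zero.
- It returns to the preceding arc, whose value $H_I$ is smaller by 1.

In the last case an arbitrary symbol may have been restored at the tail. This does not affect $H_I$, because the last complete row does not contain that cell. All the required properties follow.

### B. A Continuous Ascent

Index the bits by $j=2,\dots,k$, and introduce real variables $y_j$. Put
$$s_j=3y_j^2-2y_j^3,\qquad w_j=y_j(1-y_j).$$
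Let $B\ge1$ bound the first and second partial derivatives of $\mathcal P$ on the unit cube. Set
$$\epsilon=\frac1{200kB},\quad\Lambda=\frac{4(6B+3)}{\epsilon^2},\quad\epsilon_1=\frac\epsilon{8\Lambda k},\quad\epsilon_2=\frac{\epsilon_1}{20(B+\Lambda k)},$$
and
$$V_1=\mathcal P(\mathbf s)-\Lambda\sum_{j<l}w_j^2w_l^2+\epsilon_1\sum_jw_j .$$

Let $\mathbf b$ be a vertex of the path, and let $i$ be its improving coordinate. For $\mathbf y$ in the unit cube, put $d_j=|y_j-b_j|$. Under $\nabla V_1$, the velocity of $d_j$ is
$$\dot d_j=\pm6w_j\partial_j\mathcal P(\mathbf s)+(1-2d_j)\Big(\epsilon_1-2\Lambda w_j\sum_{l\ne j}w_l^2\Big). \tag{25}$$
The sign is the one for which $\pm\partial_j\mathcal P(\mathbf b)$ is the gain from flipping bit $j$. Consider the region
$$0\le d_j\le2\epsilon\quad(j\ne i),\qquad0\le d_i\le1-\epsilon .$$
Three estimates hold there.

1) *For $j\ne i$, $\dot d_j\le\epsilon_1-3w_j$.* If $d_i\le2\epsilon$, then $\partial_j\mathcal P(\mathbf s)$ is within $1/2$ of its value at $\mathbf b$. The first term of (25) is then at most $-3w_j$. If $d_i>2\epsilon$, then $w_i\ge\epsilon/2$. The penalty then contributes at most $-\Lambda\epsilon^2w_j/4=-(6B+3)w_j$, while the first term is at most $6Bw_j$.

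2) *For any $j$ with $d_j\le\epsilon_2$, $\dot d_j\ge\epsilon_1/2$.* This follows from $w_j\le\epsilon_2$ and the definition of $\epsilon_2$.

3) *If $d_j\le2\epsilon_1$ for all $j\ne i$, then $\dot d_i\ge\epsilon_1/2$.* By multilinearity, $\partial_i\mathcal P$ does not depend on $s_i$. So the first term of (25) is at least $3w_i$. Since $8\Lambda k\epsilon_1^2\le1$, we get $\dot d_i\ge2w_i+\epsilon_1(1-2d_i)$. This is at least $\epsilon_1/2$ for $0\le d_i\le1-\epsilon$.

Now consider a discrete path with velocity errors at most $\epsilon_1/4$ and steps of length at most $\epsilon_2$. We measure time by $\eta t$. By 2), no $d_j$ becomes negative. By 1), each $d_j$ with $j\ne i$ decreases at rate at least $\epsilon_1/2$ while it lies in $[\epsilon_1,2\epsilon]$. It therefore falls below $2\epsilon_1$ and stays there. By 3), $d_i$ then increases.

Within time $5/\epsilon_1$, the coordinate $d_i$ passes $1-\epsilon$, and the point enters the region of the next vertex. At the last vertex, 1) holds for every coordinate. Thus, after time $T_0=5\cdot2^k/\epsilon_1$, all coordinates remain within $2\epsilon$ of the last vertex. From then on, $F(y_2,\dots,y_k)$ is within $0.01$ of its final value $\pm1/2$.

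### C. The Output Coordinate

Put $\zeta=\epsilon_1/(1000kT_0)$ and
$$V=V_1+\zeta\Big(y_1F(y_2,\dots,y_k)-\frac{y_1^2}2\Big).$$
Start at $y_1=-1/2$, with $d_j=\epsilon$ relative to the first vertex. Choose $\xi\le\zeta/100$ small enough that every step taken in $[-1,1]^k$ has length at most $\epsilon_2$. All these numbers have polynomial bit length.

While $|y_1|\le1$, the added term changes each of the other velocities by at most $\zeta$. Part B therefore applies. The velocity of $y_1$ is within $0.01\zeta$ of $\zeta(F-y_1)$. Up to time $T_0$, the coordinate $y_1$ stays within $0.01$ of $-1/2$. Afterward, its velocity is within $0.02\zeta$ of $\zeta(\pm1/2-y_1)$. This proves that the path stays in $[-1,1]^k$. It also proves (a) and the first assertion of (b).

For the second assertion of (b), suppose that $y_1^{(t)}\le1/20$. After time $T_0$, the coordinate $y_1$ increases whenever it is below $0.4$. Hence all its earlier values are also at most $1/20$.

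If none of them exceeds $-0.01$, the sum in (b) is nonpositive. Otherwise, the path has spent time at least $0.23/\zeta$ at or below $-1/4$. It has spent time at most $0.15/\zeta$ in $[-0.01,0.05]$. Therefore
$$\eta\sum_{s<t}\Big(y_1^{(s)}+\frac1{100}\Big)\le\frac{-0.24\cdot0.23+0.06\cdot0.15}\zeta<0 .$$
This completes the proof. ■
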